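\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\setcitestyle{numbers,square}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{quoted}{Hopf formula}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\He}{He}

\begin{document}

\title{Optimal message passing for the fluctuations of the Gaussian lattice-gas Restricted Boltzmann Machine log partition function, without replica symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider lattice-gas Restricted Boltzmann Machines with $N$ visible and $\alpha N$ hidden nodes, independent Gaussian couplings, and independent Gaussian fields of positive variance. The log partition function of an individual machine differs from its quenched average by an amount of order $\sqrt N$. We prove that a message-passing algorithm recovers this difference at every coupling strength, whether or not replica symmetry holds. We assume only that the equilibrium occupancies of the two layers are unique, which is true for almost every pair of mean fields. After $k$ rounds, each using two matrix-vector products, the mean squared error is $(V-V_k)N+o(N)$, where the constants $V_k$ are obtained from a Parisi equation and increase to the limiting variance per visible node, $V$. No algorithm that accesses the couplings through $k$ rounds of $N^{o(1)}$ matrix-vector products has a smaller error at leading order. The gap $V-V_k$ is of order $\Lambda^k$ when a stability parameter $\Lambda\le1$ is less than one, and of order $k^{-3}$ when $\Lambda=1$. The quenched average itself, a constant shared by all machines in the ensemble, is not computed by the algorithm.
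\end{abstract}

\maketitle

\section{Introduction}

Comparing two Restricted Boltzmann Machines (RBMs) by likelihood requires the ratio of their partition functions, and many algorithms have been designed to estimate such quantities \cite{Krause}. Among the cheapest is the Bethe iteration of Huang and Toyoizumi \cite{HT}. Hoyle \cite{Hoyle} studied it for RBMs with $\{0,1\}$ variables and independent Gaussian parameters. He derived replica-symmetric expressions for the mean and variance of $\log Z$, and found that the iteration reproduces both. He also found that it becomes unstable at the same coupling strength as the replica-symmetric saddle-point, the analogue of the de Almeida--Thouless line \cite{AT}. This leaves open how to estimate $\log Z$ for a given machine beyond that threshold.

The quenched average is now understood to leading order at all coupling strengths. Following Mourrat's one-sided bound \cite{Mourrat}, the limiting free energy of non-convex multi-species models was identified for centred Ising spins by Chen, Issa and Mourrat \cite{CIM}, with external fields by Boursier and Mourrat \cite{BM}, and for general bounded spins by Boursier et al.\ \cite{BCHIM}. Such a formula assigns the same value to every machine in the ensemble. Fluctuations of order $\sqrt N$ around the average have been described in distribution, by Chen, Dey and Panchenko \cite{CDP} for one-species models in a field at all temperatures, and by Dey and Wu \cite{DeyWu} for multi-species models in a replica-symmetric regime. Those results do not say where a given sample lies in the distribution. There are also recent algorithms that approximate spin-glass partition functions to high accuracy \cite{Color,SZ,Li}, but their guarantees concern high-temperature or replica-symmetric regimes.

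In this paper we show that the fluctuation of an individual machine can be computed, up to an arbitrarily small fraction of its standard deviation, in time linear in the number of couplings. The result holds for Gaussian parameters with non-degenerate fields, away from phase coexistence, and places no restriction on the coupling strength. We also determine the smallest error attainable with a given number of rounds of matrix-vector products.

Several ingredients come from earlier work. The closest algorithm is that of Sellke \cite{Sellke}, who iterates a non-linearity taken from the Parisi equation to locate the root of the ultrametric tree, as the first stage of an optimization method for one-species models. Generalized TAP functionals \cite{CPS} assign a free energy to such points, with error $o(N)$. Here the error has to be small compared with $\sqrt N$. Our iteration has orthogonal increments, as in \cite{Montanari}, and we analyse it by Bolthausen's Gaussian conditioning \cite{Bolthausen}. Hermite expansions of free energies are used throughout \cite{Chatterjee}. The link between tree polynomials and message passing was developed in \cite{BLM,MW,JP}, and the optimality of message passing among first-order methods for estimating a planted signal was proved in \cite{CMW}. The one deep result that we quote is the free energy formula of \cite{BCHIM}.

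\section{Lattice-gas RBMs}

The visible and hidden states are $n\in\{0,1\}^N$ and $m\in\{0,1\}^M$, with $M/N\to\alpha$. We write
\begin{equation}
-H(n,m)=\sum_{i,a}n_iJ_{ia}m_a+\sum_iv_in_i+\sum_ah_am_a\;,\qquad F=\log Z=\log\sum_{n,m}e^{-H(n,m)}\;,
\end{equation}
and take
\begin{equation}
J_{ia}=\frac{\mu_J}{N}+\frac{\beta}{\sqrt N}G_{ia}\;,\qquad v_i=\mu_v+\sigma_vz_i\;,\qquad h_a=\mu_h+\sigma_hz'_a\;.
\end{equation}
The variables $G_{ia},z_i,z'_a$ are independent standard Gaussians. Throughout, $\alpha,\beta,\sigma_v,\sigma_h$ are fixed and strictly positive, and $\mu_J,\mu_v,\mu_h$ are fixed real numbers. The parameter $\beta$ is the $\tilde\sigma_J$ of \cite{Hoyle}.

The Gibbs average is $\langle\cdot\rangle$. Convergence of an observable in probability or in $L^2$ refers to the joint law $\E\langle\cdot\rangle$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. Constants $C$ do not depend on $N$, and $\He_d$ is the monic Hermite polynomial of degree $d$. A \emph{slice} is the set of configurations with given occupancies $N^{-1}\sum_in_i$ and $M^{-1}\sum_am_a$.

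As a function of the standard Gaussians, $F$ satisfies
\begin{equation}
|\nabla F|^2\le CN\;,\label{eq:lip}
\end{equation}
and so does the log partition function of any fixed set of configurations. By Gaussian concentration, polynomially many such quantities are, with high probability, all within $o(N)$ of their means.

There are three questions to answer. Can $F-\E F$ be computed cheaply without assuming replica symmetry? What is the best accuracy available after $k$ rounds of products with the coupling matrix? What role is left for the stability criterion?

\section{The quenched free energy and the activation functions}\label{sec:parisi}

Our algorithm replaces $\log(1+e^x)$ by functions that depend on the ensemble, but not on $N$ or on the sample. We now construct them.

A \emph{path} is a bounded, non-decreasing, right-continuous map $\gamma:[0,1)\to[0,\infty)$. Let $\zeta(s)$ be the Lebesgue measure of $\{u:\gamma(u)\le s\}$, and let $\Phi_\gamma$ solve the Parisi equation
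\begin{equation}
\partial_s\Phi_\gamma+\tfrac12\Phi_\gamma''+\tfrac12\zeta(s)(\Phi_\gamma')^2=0\;,\qquad
\Phi_\gamma(s,x)=\log(1+e^{x-s/2})\quad\text{for }s\ge\sup\gamma\;,\label{eq:pde}
\end{equation}
where primes denote $x$-derivatives. The following properties are standard; see \cite{JT} and \cite[Section 3]{CIM0}. For each $s$ the function $\Phi_\gamma(s,\cdot)$ is convex and stays within a bounded distance of $\log(1+e^x)$. Its derivatives of all positive orders are bounded, with $0\le\Phi'_\gamma\le1$. Both $\Phi_\gamma$ and $\Phi_\gamma'$ are uniformly Lipschitz in $\gamma$ for the $L^1$ norm.

For $\rho\in[0,1]$, $\tau\ge0$ and a path $q$, define
\begin{equation}
S(\gamma,\rho)=\inf_{\lambda\in\mathbb R}\{\Phi_\gamma(0,\lambda)-\lambda\rho\}\;,\qquad
S^*(q;\rho,\tau)=\sup_\gamma\Big\{S(\gamma,\rho)+\frac12\int_0^1q\,(\gamma-\tau)\Big\}\;.
\end{equation}
In our normalization, Theorems 1.1 and 2.4 of \cite{BCHIM}, specialized to $\{0,1\}$ spins, give the following.

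\begin{quoted}
The function $S(\cdot,\rho)$ is concave. Divide the visible layer into finitely many groups $b$, with limiting proportions $\pi_b>0$. Restrict the occupancy of each group, and that of the hidden layer, to values converging to $\rho_b$ and $p$, and put $l=\sum_b\pi_b\rho_b$. Then, summing over the restricted configurations,
\begin{multline}
\lim_{N\to\infty}\frac1N\E\log\sum\exp\Big(\frac{\beta}{\sqrt N}n^\top Gm+\sqrt\tau\,z\cdot n+\sqrt{\tau'}\,z'\cdot m\Big)
-\frac12\big(\tau l+\alpha\tau'p+\alpha\beta^2lp\big)\\
=\inf_{(q_b),\,r}\Big\{\sum_b\pi_bS^*(q_b;\rho_b,\tau)+\alpha S^*(r;p,\tau')-\frac{\alpha\beta^2}{2}\sum_b\pi_b\int_0^1q_b\,r\Big\}\;,\label{eq:hopf}
\end{multline}
where the infimum is over paths. The same holds with the layers exchanged.
\end{quoted}

We first eliminate the paths $q_b$. For $0<\rho<1$, let $\lambda$ attain the infimum in $S(\gamma,\rho)$. Let $Y$ solve $dY_s=\zeta(s)\Phi'_\gamma(s,Y_s)\,ds+dW_s$ with $Y_0=\lambda$, where $W$ is a Brownian motion, and set
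\[
q_\gamma(u)=\E\big[\Phi'_\gamma(\gamma(u),Y_{\gamma(u)})^2\big]\;.
\]
This is a path with values in $[0,1]$, since $\Phi_\gamma'(s,Y_s)$ is a martingale. For another path $\tilde\gamma$, It\^o's formula applied to $\Phi_{\tilde\gamma}-\Phi_\gamma$ gives
\[
\Phi_{\tilde\gamma}(0,\lambda)-\Phi_\gamma(0,\lambda)=\frac12\int_0^\infty(\tilde\zeta-\zeta)(s)\,\E\big[\Phi_\gamma'(s,Y_s)^2\big]ds+O\Big(\Big(\int_0^1|\tilde\gamma-\gamma|\Big)^2\Big)\;.
\]
The derivative of $\Phi_\gamma(0,\lambda)$ in the direction $\tilde\gamma-\gamma$ is therefore $-\frac12\int q_\gamma(\tilde\gamma-\gamma)$. This bounds the directional derivative of $S$ from above, and so by concavity
\begin{equation}
S(\tilde\gamma,\rho)\le S(\gamma,\rho)-\frac12\int_0^1q_\gamma\,(\tilde\gamma-\gamma)\;.\label{eq:super}
\end{equation}
For $\rho\in\{0,1\}$ we have $S=-\frac\rho2\int\gamma$, and Eq.(\ref{eq:super}) holds with $q_\gamma\equiv\rho$.

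Now put $\gamma=\tau+\alpha\beta^2r$. By definition $S^*(q;\rho,\tau)-\frac12\alpha\beta^2\int qr\ge S(\gamma,\rho)$ for every $q$, and Eq.(\ref{eq:super}) gives equality at $q=q_\gamma$. The right-hand side of Eq.(\ref{eq:hopf}) thus equals
\begin{equation}
\inf_r\Big\{\sum_b\pi_bS(\tau+\alpha\beta^2r,\rho_b)+\alpha S^*(r;p,\tau')\Big\}\;.\label{eq:onesided}
\end{equation}

With a single group we may eliminate either path, which gives the two functionals
\[
\mathcal P_v(r)=S(\sigma_v^2+\alpha\beta^2r,l)+\alpha S^*(r;p,\sigma_h^2)\;,\qquad
\mathcal P_h(q)=\alpha S(\sigma_h^2+\beta^2q,p)+S^*(q;l,\sigma_v^2)\;.
\]
They have the same infimum. If $r$ minimizes $\mathcal P_v$, then $q_{\sigma_v^2+\alpha\beta^2r}$ minimizes $\mathcal P_h$, and likewise with the layers exchanged. Eq.(\ref{eq:super}) implies $S(\gamma,\rho)\ge S(0,\rho)-\frac12\int\gamma$, so $S^*$ is infinite on paths that exceed $1$. The remaining paths form a compact subset of $L^1$, on which both functionals are lower semicontinuous. Each therefore has a non-empty compact set of minimizers.

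The expected log partition function of a slice, divided by $N$, converges to
\begin{equation}
\varphi(l,p)=\big(\mu_v+\tfrac12\sigma_v^2\big)l+\alpha\big(\mu_h+\tfrac12\sigma_h^2\big)p+\alpha\big(\mu_J+\tfrac12\beta^2\big)lp+\min\mathcal P_v\;.\label{eq:phi}
\end{equation}
This holds along every sequence of slices with occupancies tending to $(l,p)$, so $\varphi$ is continuous and the convergence is uniform. Hence $\E F/N\to\max\varphi$, and the occupancies concentrate near the maximizers of $\varphi$.

All maximizers lie in $(0,1)^2$. Indeed, with high probability $|v+Jm|^2\le CN$ for every $m$, so at least half of the visible local fields are bounded by a constant. The $n_i$ are independent given $m$. Visible occupancies close to $0$ or $1$ therefore have exponentially small Gibbs weight, and the same argument applies to the hidden layer.

\medskip
\noindent\textbf{Single-phase condition.} The function $\varphi$ has exactly one maximizer $(l,p)$.
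\medskip

For any values of the other parameters, this condition holds for Lebesgue-almost every $(\mu_v,\mu_h)$. The reason is that $\max\varphi$ is convex in $(\mu_v,\mu_h)$, and every maximizer gives a subgradient $(l,\alpha p)$. We assume the condition from now on, except in Corollary \ref{cor:coex}.

At this $(l,p)$, choose a minimizer $r^\star$ of $\mathcal P_v$ with the largest value of $r(0)$, and a minimizer $q^\star$ of $\mathcal P_h$ with the largest value of $q(0)$. These exist because $r(0)=\inf_\epsilon\epsilon^{-1}\int_0^\epsilon r$ is upper semicontinuous. Define
\begin{equation}
\Phi=\Phi_{\sigma_v^2+\alpha\beta^2r^\star}\;,\quad\Psi=\Phi_{\sigma_h^2+\beta^2q^\star}\;,\quad
\bar s=\sigma_v^2+\alpha\beta^2r^\star(0)\;,\quad\bar t=\sigma_h^2+\beta^2q^\star(0)\;.
\end{equation}
On $[0,\bar s]$ the function $\Phi$ solves the backward heat equation, as does $\Psi$ on $[0,\bar t]$. In particular both are strictly convex at time $0$, and we define $\lambda_v,\lambda_h$ by $\Phi'(0,\lambda_v)=l$ and $\Psi'(0,\lambda_h)=p$.

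Put $a_d=\Phi^{(d)}(0,\lambda_v)$ and $b_d=\Psi^{(d)}(0,\lambda_h)$. For $s\le\bar s$, $t\le\bar t$ and a standard Gaussian $z$, the Hermite expansion gives
\begin{equation}
A(s):=\Var\Phi(s,\lambda_v+\sqrt s\,z)=\sum_{d\ge1}\frac{a_d^2s^d}{d!}\;,\qquad
B(t):=\Var\Psi(t,\lambda_h+\sqrt t\,z)=\sum_{d\ge1}\frac{b_d^2t^d}{d!}\;.\label{eq:AB}
\end{equation}
In the same way $A^{(d)}(s)=\E[\Phi^{(d)}(s,\lambda_v+\sqrt s\,z)^2]$ for $d\ge1$. These derivatives are bounded, and they are positive for $s>0$ because $\Phi(s,\cdot)$ is not a polynomial. The same holds for $B$. The number $A'(\bar s)=q_{\sigma_v^2+\alpha\beta^2r^\star}(0)$ is the initial value of a minimizer of $\mathcal P_h$. Our choice of minimizers therefore ensures that
\begin{equation}
A'(\bar s)\le q^\star(0)\;,\qquad B'(\bar t)\le r^\star(0)\;.\label{eq:box}
\end{equation}

The only information about the Gibbs measure that we need from this theory is the following. It is proved in Appendix \ref{app:one}.

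\begin{lemma}\label{lem:one}
For every $g$ that is square-integrable for the standard Gaussian law,
\[
\frac1N\sum_ig(z_i)n_i\longrightarrow\E\big[g(z)\Phi'(\sigma_v^2,\lambda_v+\sigma_vz)\big]\quad\text{in }L^2\;.
\]
The corresponding statement holds for the hidden layer, with $\Psi$.
\end{lemma}

\section{The message-passing estimator}\label{sec:alg}

Starting from $q_0=r_0=0$, define real numbers
\begin{equation}
s_j=\sigma_v^2+\alpha\beta^2r_j\;,\qquad t_j=\sigma_h^2+\beta^2q_j\;,\qquad q_{j+1}=A'(s_j)\;,\qquad r_{j+1}=B'(t_j)\;.\label{eq:se}
\end{equation}
By induction these sequences are strictly increasing, and Eq.(\ref{eq:box}) keeps $s_j\le\bar s$ and $t_j\le\bar t$. They therefore converge, and we set
\begin{equation}
V_k=A(s_k)+\alpha B(t_k)-\alpha\beta^2q_kr_k\;,\qquad V=\lim_{k\to\infty}V_k\;,\qquad\Lambda=\alpha\beta^4A''(s_\infty)B''(t_\infty)\;.\label{eq:V}
\end{equation}

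The algorithm starts from $x^0_i=\lambda_v+\sigma_vz_i$ and $y^0_a=\lambda_h+\sigma_hz'_a$. In round $j\ge1$ it forms, coordinate by coordinate, the messages
\[
\hat n^j=\Phi'(s_{j-1},x^{j-1})\;,\qquad\hat m^j=\Psi'(t_{j-1},y^{j-1})\;.
\]
Let $u_1,\dots,u_j$ and $e_1,\dots,e_j$ be the Gram--Schmidt orthonormalizations of $\hat n^1,\dots,\hat n^j$ and $\hat m^1,\dots,\hat m^j$, completed by any fixed rule in case of linear dependence. Let $P_j$ and $Q_j$ project onto their orthogonal complements, with $P_0$ and $Q_0$ the identity. The fields are updated by
\begin{equation}
x^j=x^{j-1}+c_jP_{j-1}Ge_j\;,\qquad y^j=y^{j-1}+c_j'Q_jG^\top u_j\;,\label{eq:alg}
\end{equation}
where $c_j=(s_j-s_{j-1})^{1/2}$ and $c'_j=(t_j-t_{j-1})^{1/2}$. The projections play the part of the Onsager correction. Their indices differ so that the matrix element $u_j^\top Ge_j$ is counted only once. The output after $k$ rounds is
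\begin{equation}
L_k=\sum_i\big[\Phi(s_k,x_i^k)-\Phi(0,\lambda_v)\big]+\sum_a\big[\Psi(t_k,y_a^k)-\Psi(0,\lambda_h)\big]\;.\label{eq:L}
\end{equation}
It costs $O(kNM)$ arithmetic operations and $O(kN)$ evaluations of fixed one-variable functions.

\begin{theorem}\label{thm:main}
Let $\alpha,\beta,\sigma_v,\sigma_h>0$ and assume the single-phase condition. Then $N^{-1}\Var(\log Z)\to V>0$, and for every fixed $k\ge0$,
\[
\lim_{N\to\infty}\frac1N\,\E\big[(\log Z-\E\log Z-L_k)^2\big]=V-V_k\;.
\]
In particular, if $k_N\to\infty$ sufficiently slowly, then $\log Z=\E\log Z+L_{k_N}+o(\sqrt N)$ in $L^2$.
\end{theorem}

For two machines from the same ensemble the constant $\E\log Z$ cancels, and the difference of the two outputs estimates the logarithm of the ratio of their partition functions.

By a \emph{$k$-round algorithm} we mean any procedure of the following kind. It is given $v$, $h$ and an independent random seed. In each of $k$ rounds it chooses at most $\ell_N$ vectors, and receives their products with $J$ or $J^\top$. The vectors and the final output $\hat F$ are arbitrary measurable functions of what it has seen in earlier rounds. Its running time is unrestricted, and it may know $\E\log Z$.

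\begin{theorem}\label{thm:opt}
Under the hypotheses of Theorem \ref{thm:main}, if $k$ is fixed and $\ell_N=N^{o(1)}$, then every sequence of $k$-round algorithms satisfies
\[
\liminf_{N\to\infty}\frac1N\,\E\big[(\log Z-\hat F)^2\big]\ge V-V_k\;.
\]
\end{theorem}

\begin{theorem}\label{thm:rate}
Under the same hypotheses, $0<\Lambda\le1$. As $k\to\infty$, we have $V-V_k\asymp\Lambda^k$ if $\Lambda<1$, and $V-V_k\asymp k^{-3}$ if $\Lambda=1$.
\end{theorem}

Thus, with $N\to\infty$ taken first, the number of rounds necessary and sufficient for a root mean squared error $\epsilon\sqrt N$ is of order $\log(1/\epsilon)$ in the first case and $\epsilon^{-2/3}$ in the second.

\section{Tree expansion of the log partition function}\label{sec:trees}

Expand $F=\sum_\nu\E[\partial^\nu F]\,H_\nu/\nu!$, where $\nu$ is a multi-index on the variables $(G,z,z')$ and $H_\nu$ is the corresponding product of Hermite polynomials. We view $\nu\ne0$ as a bipartite multigraph on the sites that it involves. The multiplicity of the edge $(i,a)$ is the degree in $G_{ia}$. Each vertex $w$ also carries a \emph{decoration} $d_w\ge0$, the degree in its field variable. A \emph{shape} $\Gamma$ is an isomorphism class of such decorated graphs. All isomorphisms and labellings preserve the two layers.

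For a shape with $|\Gamma|$ vertices, put
\[
X^\Gamma=N^{-|\Gamma|/2}\sum_\phi H_{\phi(\Gamma)}\;,
\]
where $\phi$ runs over injective labellings of the vertices by sites. The norm $\|X^\Gamma\|$ tends to a positive constant. By permutation invariance, the part $F_\Gamma$ of the expansion with shape $\Gamma$ is a multiple of $X^\Gamma$. By Eq.(\ref{eq:lip}),
\begin{equation}
\sum_{\deg\Gamma>D}\|F_\Gamma\|^2\le\frac1D\,\E|\nabla F|^2\le\frac{CN}{D}\;,\label{eq:tail}
\end{equation}
where $\deg\Gamma$ is the total polynomial degree. Only finitely many shapes have degree at most $D$, so we may treat one shape at a time.

For a labelled shape, let $K$ be the derivative of $F$ taken once in $J_{ia}$ for each edge, and $d_w$ times in the field $v_i$ or $h_a$ of each vertex $w$. This is a joint Gibbs cumulant, with an argument $n_im_a$ for each edge and $d_w$ copies of the variable at each vertex. It is bounded uniformly in $N$. We will repeatedly use that cumulants are multilinear, and that a cumulant with one argument $O$ and all others bounded is at most $C\langle|O|\rangle$ in absolute value.

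\begin{lemma}\label{lem:prune}
Let $K$ correspond to a labelled decorated tree of positive total degree. Let $X$ be either $1$ or $X^\Gamma$ for a fixed shape $\Gamma$. Then
\[
\E[KX]\longrightarrow\E[X]\prod_{w\ \mathrm{visible}}a_{d_w+\deg w}\prod_{w\ \mathrm{hidden}}b_{d_w+\deg w}\;.
\]
\end{lemma}

\begin{proof}
Let $X'$ be obtained from $X$ by deleting the terms that involve a site of the tree. Then $\|X-X'\|=O(N^{-1/2})$.

Suppose that the tree has an edge, and choose a leaf. Say it is the visible site $i$, with decoration $d$ and neighbour $a$. Since $X'$ does not depend on $z_i$, Gaussian integration by parts gives
\[
\E[KX]=\E[g(z_i)K_iX]+o(1)\;,\qquad g=\sigma_v^{-d}\He_d\;.
\]
Here $K_i$ is the cumulant $K$ with the $d$ arguments $n_i$ removed, so the site $i$ appears only in its argument $n_im_a$.

By symmetry we may average over all visible sites $i$ not used by the rest of the tree, and including the used sites costs $O(1/N)$. The argument $n_im_a$ then becomes $m_a\,N^{-1}\sum_ig(z_i)n_i$. By Lemma \ref{lem:one}, this average tends in $L^2$ to
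\[
\E\big[g(z)\Phi'(\sigma_v^2,\lambda_v+\sigma_vz)\big]=\E\,\Phi^{(d+1)}(\sigma_v^2,\lambda_v+\sigma_vz)=a_{d+1}\;.
\]
Up to $o(1)$, we have therefore extracted a factor $a_{d+1}$, deleted the leaf, and raised the decoration of its neighbour by one. This leaves $d_w+\deg w$ unchanged at every remaining vertex. A hidden leaf is treated in the same way.

By induction it remains to treat a single vertex with decoration $d\ge1$, say a visible one. Then $K=\partial_{v_i}^{d-1}\langle n_i\rangle$, and the same integration by parts and averaging give $a_d\,\E[X]$.
\end{proof}

The \emph{eccentricity} of a vertex of a tree is its largest distance to another vertex, and the \emph{radius} of the tree is the smallest eccentricity. The \emph{height} of a rooted tree is the eccentricity of its root.

\begin{proposition}\label{prop:trees}
For each shape, $\|F_\Gamma\|^2/N$ converges. The limit is zero unless $\Gamma$ is a decorated tree, and the limits for decorated trees of radius at most $k$ add up to $V_k$. Consequently $\Var(F)/N\to V$.
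\end{proposition}

\begin{proof}
Let $\Gamma_1$ be a connected component of $\Gamma$, with $E_1$ edges counted with multiplicity, and let $\Gamma_2$ be the rest. Fix a labelling of $\Gamma_1$, with cumulant $K$. Symmetry and integration by parts give
\[
|\E[FX^\Gamma]|\le CN^{(|\Gamma_1|-E_1)/2}\,|\E[KX']|\;.
\]
Here $X'$ is $X^{\Gamma_2}$ with the terms that meet the fixed labelling deleted, and $X'=1$ if $\Gamma_2$ is empty. If $\Gamma_1$ is not a tree, then $E_1\ge|\Gamma_1|$ and the bound is $O(1)$. If $\Gamma_1$ is a tree and $\Gamma_2$ is non-empty, the bound is $o(\sqrt N)$ by Lemma \ref{lem:prune}, since $\E X^{\Gamma_2}=0$.

Now let $\Gamma$ be a decorated tree with $E$ edges and $|\Gamma|_h$ hidden vertices. It has $(1+o(1))N^{E+1}\alpha^{|\Gamma|_h}/|\Aut\Gamma|$ labelled copies, so Lemma \ref{lem:prune} gives
\[
\frac{\|F_\Gamma\|^2}{N}\longrightarrow\frac{\alpha^{|\Gamma|_h}\beta^{2E}}{|\Aut\Gamma|}
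\prod_{w\ \mathrm{visible}}\frac{\sigma_v^{2d_w}a^2_{d_w+\deg w}}{d_w!}
\prod_{w\ \mathrm{hidden}}\frac{\sigma_h^{2d_w}b^2_{d_w+\deg w}}{d_w!}\;.
\]
Summing over the decorations of an undecorated tree $T$ with the help of Eq.(\ref{eq:AB}), we obtain the weight
\[
\omega(T)=\frac{\alpha^{|T|_h}\beta^{2E}}{|\Aut T|}\prod_{w\ \mathrm{visible}}A^{(\deg w)}(\sigma_v^2)\prod_{w\ \mathrm{hidden}}B^{(\deg w)}(\sigma_h^2)\;.
\]
We weight a tree with a distinguished vertex or edge by the same formula, using only the automorphisms that fix the distinguished element. A \emph{branch} is a rooted tree weighted in this way, but with the degree of its root increased by one.

We claim that the branches of height less than $j$ have total weight $q_j$ if the root is visible, and $\alpha r_j$ if it is hidden. This is trivial for $j=0$. A branch consists of a root and an unordered collection of shorter branches, so the induction step for a visible root is
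\[
\sum_{d\ge0}A^{(d+1)}(\sigma_v^2)\frac{(\alpha\beta^2r_j)^d}{d!}=A'(s_j)=q_{j+1}\;.
\]
The hidden case is the same. All terms are non-negative, which justifies the rearrangements.

In the same way, rooted trees of height at most $k$ have total weight $A(s_k)+\alpha B(t_k)$. Trees with a distinguished edge whose two sides have height less than $k$ have total weight $\alpha\beta^2q_kr_k$. The first sum counts $\omega(T)$ once for each vertex of eccentricity at most $k$. The second counts it once for each edge joining two such vertices. These vertices form an intersection of balls in $T$, which is empty or a subtree. As in Otter's enumeration of trees \cite{Otter}, the number of vertices minus the number of edges is then one if the radius is at most $k$, and zero otherwise. The difference of the two sums is $V_k$, as required. The last assertion follows from Eq.(\ref{eq:tail}).
\end{proof}

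\section{The error of the estimator}\label{sec:error}

We now show that $L_k$ has asymptotic variance $NV_k$, and that its covariance with $F$ is the same. Take auxiliary independent standard Gaussian vectors $\chi^j,\chi'^j$, and define $\xi^0=z$, $\eta^0=z'$ and
\[
\xi^j=P_{j-1}Ge_j+(I-P_{j-1})\chi^j\;,\qquad\eta^j=Q_jG^\top u_j+(I-Q_j)\chi'^j\;.
\]
Let $\mathcal F_j$ be generated by the fields, and by the products and auxiliary vectors of the first $j$ rounds. Given $\mathcal F_{j-1}$, the matrix $G-P_{j-1}GQ_{j-1}$ is known, and $P_{j-1}GQ_{j-1}$ is a standard Gaussian matrix on the unexplored subspaces \cite{Bolthausen}. The three terms in
\begin{equation}
P_{j-1}GQ_{j-1}=(P_{j-1}\xi^j)e_j^\top+u_j(Q_j\eta^j)^\top+P_jGQ_j\label{eq:cond}
\end{equation}
are conditionally independent. Hence $\xi^j$ and $\eta^j$ are independent standard Gaussian vectors, independent of $\mathcal F_{j-1}$. Holding $\mathcal F_{j-1}$ and the last term of Eq.(\ref{eq:cond}) fixed, the gradients of $-H$ in $\xi^j$ and $\eta^j$ are
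\[
U^j=\frac{\beta}{\sqrt N}(e_j\cdot m)P_{j-1}n\;,\qquad U'^j=\frac{\beta}{\sqrt N}(u_j\cdot n)Q_jm\;.
\]

Put $\tilde x_i^j=x_i^0+\sum_{1\le j'\le j}c_{j'}\xi_i^{j'}$. Then $\E|x^j-\tilde x^j|^2=O(1)$. The coordinates $\tilde x_i^j$ are independent Brownian motions started at $\lambda_v$ and observed at the times $s_j$, so $\Phi'(s_j,\tilde x^j_i)$ is a martingale in $j$. The law of large numbers gives $N^{-1}\hat n^j\cdot\hat n^{j'}\to q_{\min(j,j')}$. This limiting Gram matrix is positive definite, and the messages have entries in $[0,1]$. With $\hat n^0=0$, it follows that
\begin{equation}
\max_i\Big|\sqrt N\,u_{j,i}-\frac{\hat n_i^j-\hat n_i^{j-1}}{\sqrt{q_j-q_{j-1}}}\Big|\longrightarrow0\quad\text{in probability}\;.\label{eq:gs}
\end{equation}
The same holds for $\sqrt M\,e_j$, with $\hat m^j$ and $r_j$. In particular, the entries of $U^j$ and $U'^j$ are bounded by a constant on an event $\Omega_j\in\mathcal F_{j-1}$ whose probability tends to one.

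For a square-integrable function $g$ of $j+1$ standard Gaussians, write $g_i=g(\xi_i^0,\dots,\xi_i^j)$ and $\mathcal E_j^d(g)=\E[g_1\Phi^{(d+1)}(s_j,\tilde x_1^j)]$.

\begin{lemma}\label{lem:se}
For every $j\ge0$ and every such $g$, we have $N^{-1}\sum_ig_in_i\to\mathcal E_j^0(g)$ in $L^2$, and similarly in the hidden layer. For $j\ge1$,
\begin{equation}
U^j=c_j(n-\hat n^{j-1})+o(1)\;,\qquad U'^j=c'_j(m-\hat m^j)+o(1)\;,\label{eq:U}
\end{equation}
in probability, uniformly over the coordinates.
\end{lemma}

\begin{proof}
Let $\partial_i$ denote $\partial/\partial v_i$ at fixed $J$. We prove by induction on $j$, for both layers together, that for all $d,d'\ge0$ and uniformly over $i\ne i'$,
\begin{equation}
\E\big[g_i\,\partial_i^d\langle n_i\rangle\big]\to\mathcal E_j^d(g)\;,\qquad
\E\big[g_ig'_{i'}\,\partial_i^d\partial_{i'}^{d'}\langle n_in_{i'}\rangle\big]\to\mathcal E_j^d(g)\,\mathcal E_j^{d'}(g')\;.\label{eq:ind}
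\end{equation}
Here $g'$ is a second test function. The case $d=d'=0$ gives the first two moments of $N^{-1}\sum_ig_in_i$, and hence the first claim. The Gibbs quantities in Eq.(\ref{eq:ind}) are bounded, so it suffices to treat polynomial test functions.

For $j=0$, remove the derivatives by integrating by parts in $z_i$ and $z_{i'}$, average over the sites by symmetry, and apply Lemma \ref{lem:one}.

Suppose that Eq.(\ref{eq:ind}) holds at $j-1$. Then $n\cdot\hat n^{j'}/N\to q_{j'}$ and $m\cdot\hat m^{j'}/M\to r_{j'}$ for $j'\le j$. By Eq.(\ref{eq:gs}),
\[
\frac{u_{j'}\cdot n}{\sqrt N}\to\sqrt{q_{j'}-q_{j'-1}}\;,\qquad\frac{e_{j'}\cdot m}{\sqrt M}\to\sqrt{r_{j'}-r_{j'-1}}\;.
\]
Substituting these limits and Eq.(\ref{eq:gs}) into the definitions of $U^j$ and $U'^j$ proves Eq.(\ref{eq:U}).

Now take $g_i=f(\xi_i^0,\dots,\xi_i^{j-1})\He_\ell(\xi_i^j)$, and $g'$ of the same form. Restricting to $\Omega_j$ changes the expectations by $o(1)$. On $\Omega_j$, integrate by parts $\ell$ times in $\xi_i^j$, conditionally on $\mathcal F_{j-1}$. Each derivative adds an argument $U_i^j$ to the Gibbs cumulant. By Eq.(\ref{eq:U}) and boundedness, we may replace it by $c_j(n_i-\hat n_i^{j-1})$. The term $\hat n_i^{j-1}$ does not depend on the configuration, so it drops out of a cumulant of order at least two.

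Up to $o(1)$, the factor $\He_\ell(\xi_i^j)$ has thus been replaced by $c_j^\ell\partial_i^\ell$, and the same is done at $i'$. The induction hypothesis now applies. It gives the required limit, because the heat equation and integration by parts yield $c_j^\ell\mathcal E_{j-1}^{d+\ell}(f)=\mathcal E_j^d(g)$. The hidden layer is treated identically, using $\eta^j$ and $U'^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $L_k=\sum_{j=0}^k(D_j+D_j')$, where $D_0$ and $D_0'$ are the two sums in $L_0$,
\[
D_j=\sum_i\big[\Phi(s_j,x_i^j)-\Phi(s_{j-1},x_i^{j-1})\big]\qquad(j\ge1)\;,
\]
and $D'_j$ is the hidden analogue. Given $\mathcal F_{j-1}$, the increment $x_i^j-x_i^{j-1}$ is a centred Gaussian of variance $c_j^2(P_{j-1})_{ii}$. By the heat equation,
\[
|\E[D_j\mid\mathcal F_{j-1}]|\le C\sum_i\big(1-(P_{j-1})_{ii}\big)=O(1)\;,
\]
and likewise for $D'_j$. Let $\bar D_j$ and $\bar D_j'$ be the increments with their conditional means removed. They are all mutually orthogonal.

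For Lipschitz functions of a standard Gaussian vector $\xi$, with $\xi'$ an independent copy, the Gaussian covariance identity reads
\[
\Cov(f_1,f_2)=\int_0^1\E\Big[\nabla f_1(\xi)\cdot\nabla f_2\big(\theta\xi+\sqrt{1-\theta^2}\,\xi'\big)\Big]d\theta\;.
\]
We apply it to $\xi^j$, conditionally on $\mathcal F_{j-1}$, with $f_2=D_j$ and with $f_1$ equal to $F$ or $D_j$. The gradients of these two functions are $\langle U^j\rangle$ and $c_jP_{j-1}\hat n^{j+1}$. Both lie in the range of $P_{j-1}$ and have length at most $C\sqrt N$. By Eq.(\ref{eq:U}) and Eq.(\ref{eq:gs}) they are, up to $o(\sqrt N)$,
\[
c_j(\langle n\rangle-\hat n^{j-1})\qquad\text{and}\qquad c_j(\hat n^{j+1}-\hat n^{j-1})\;.
\]
After averaging over $\xi'$, the second gradient in the identity is $c_jP_{j-1}g^\theta$, up to a vector with mean squared length $O(1)$, where
\[
g_i^\theta=\E_{\xi'}\Phi'\Big(s_j,\tilde x_i^{j-1}+c_j\big(\theta\xi_i^j+\sqrt{1-\theta^2}\,\xi_i'\big)\Big)\;.
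\]
By Lemma \ref{lem:se} and the law of large numbers, $g^\theta\cdot\langle n\rangle/N$ and $g^\theta\cdot\hat n^{j+1}/N$ have the same limit $\mathcal E_j^0(g^\theta)$. This limit is the expected product of $\Phi'(s_j,\cdot)$ at two Gaussians of mean $\lambda_v$, variance $s_j$ and covariance $s_{j-1}+\theta c_j^2$, so it equals $A'(s_{j-1}+\theta c_j^2)$. Also $g^\theta\cdot\hat n^{j-1}/N\to q_{j-1}$. Bounded convergence, and the same argument in the hidden layer, give
\begin{align}
\lim\frac{\E[F\bar D_j]}N=\lim\frac{\E[\bar D_j^2]}N&=\int_{s_{j-1}}^{s_j}\big(A'(s)-q_{j-1}\big)\,ds\;,\label{eq:incv}\\
\lim\frac{\E[F\bar D'_j]}N=\lim\frac{\E[\bar D_j'^2]}N&=\alpha\int_{t_{j-1}}^{t_j}\big(B'(t)-r_j\big)\,dt\;.\label{eq:inch}
\end{align}
By Eq.(\ref{eq:se}), the right-hand sides add up to $V_j-V_{j-1}$. For $j=0$ the same calculation, with no projections, gives $A(s_0)$ and $\alpha B(t_0)$, which add up to $V_0>0$.

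Hence $\E[L_k^2]$ and $\Cov(F,L_k)$ both equal $NV_k+o(N)$. The mean squared error is therefore $\Var(F)-NV_k+o(N)$, and Proposition \ref{prop:trees} completes the proof.
\end{proof}

If finitely many phases coexist, the algorithm can be run once for each of them.

\begin{corollary}\label{cor:coex}
Let $\alpha,\beta,\sigma_v,\sigma_h>0$ and suppose that $\varphi$ has finitely many maximizers, indexed by $c$. Choose disjoint closed squares centred at them, and let $Z_c$ be the partition function restricted to occupancies in square $c$. Define $L_k^c$, $V^c$ and $V_k^c$ at maximizer $c$. Then
\[
\limsup_{N\to\infty}\frac1N\,\E\Big[\big(\log Z-\max_c\{\E\log Z_c+L_k^c\}\big)^2\Big]\le\sum_c(V^c-V_k^c)\;,
\]
and the right-hand side tends to zero as $k\to\infty$.
\end{corollary}

\begin{proof}
The proof of Theorem \ref{thm:main}, including Appendix \ref{app:one}, uses only that the configuration space is a union of slices on which the occupancies concentrate at one interior point. It therefore applies to each $Z_c$. The remaining configurations have an expected log partition function that is smaller by order $N$. By Gaussian concentration, $\log Z-\max_c\log Z_c$ is then bounded in $L^2$. Finally, the squared difference of two maxima is at most the sum of the squared differences of their entries.
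\end{proof}

\section{Optimality among matrix-vector algorithms}\label{sec:opt}

Let $\mathcal G_j$ be the information held by a $k$-round algorithm after $j$ rounds, with $\ell_N=N^{o(1)}$. The next lemma says that no choice of queries gives information about a tree whose radius exceeds the number of rounds. It is proved in Appendix \ref{app:forest}.

\begin{lemma}\label{lem:far}
If $\Gamma$ is a decorated tree of radius greater than $k$, then $\|\E[X^\Gamma\mid\mathcal G_k]\|\to0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix $D$ and divide the shapes into three classes. The decorated trees of degree at most $D$ and radius at most $k$ contribute a squared norm of at most $NV_k+o(N)$, by Proposition \ref{prop:trees}. For every other shape of degree at most $D$, Proposition \ref{prop:trees} and Lemma \ref{lem:far} give $\|\E[F_\Gamma\mid\mathcal G_k]\|=o(\sqrt N)$. The shapes of higher degree are covered by Eq.(\ref{eq:tail}). Conditional expectation is a contraction, so
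\[
\limsup_{N\to\infty}N^{-1/2}\big\|\E[F\mid\mathcal G_k]-\E F\big\|\le\sqrt{V_k}+\sqrt{C/D}\;.
\]
Let $D\to\infty$, and use $\E[(F-\hat F)^2]\ge\Var(F)-\Var(\E[F\mid\mathcal G_k])$.
\end{proof}

\section{Stability and the rate of convergence}\label{sec:rate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Put $\delta_j=s_{j+1}-s_j$ and $\delta_j'=t_{j+1}-t_j$. Eq.(\ref{eq:incv}) and Eq.(\ref{eq:inch}) give
\[
V_{j+1}-V_j=\int_{s_j}^{s_{j+1}}\!\big(A'(s)-A'(s_j)\big)ds+\alpha\int_{t_j}^{t_{j+1}}\!\big(B'(t)-B'(t_j)\big)dt+\frac{\delta_j\delta_j'}{\beta^2}\;\asymp\;\delta_j^2+\delta_j'^2\;,
\]
because $A''$ and $B''$ are bounded above and below. Hence
\begin{equation}
V-V_k\asymp\sum_{j\ge k}\big[(s_{j+2}-s_j)^2+(t_{j+2}-t_j)^2\big]\;.\label{eq:gap}
\end{equation}
We have $s_{j+2}=\Theta(s_j)$, where $\Theta(s)=\sigma_v^2+\alpha\beta^2B'(\sigma_h^2+\beta^2A'(s))$. This map is smooth on $[s_0,s_\infty]$, with $\Theta''>0$ and $\Theta'(s_\infty)=\Lambda>0$. The distances $\Delta_j=s_\infty-s_j$ are positive and decrease to zero, and they satisfy
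\[
\Delta_{j+2}=\Lambda\Delta_j-\big(\tfrac12\Theta''(s_\infty)+o(1)\big)\Delta_j^2\;.
\]
This forces $\Lambda\le1$. If $\Lambda<1$, then $s_{j+2}-s_j\asymp\Delta_j\asymp\Lambda^{j/2}$. If $\Lambda=1$, then $1/\Delta_{j+2}-1/\Delta_j$ has a positive limit, so $\Delta_j\asymp j^{-1}$ and $s_{j+2}-s_j\asymp j^{-2}$. The same estimates hold for $t_j$, and Eq.(\ref{eq:gap}) gives the result.
\end{proof}

To compare with \cite{Hoyle}, take $\mu_J=0$. Suppose that $q^\star$ and $r^\star$ are constants which, together with $l$ and $p$, solve the replica-symmetric equations of that paper and satisfy its stability criterion. Then $\Theta(\bar s)=\bar s$ and $\Theta'(\bar s)<1$. Convexity excludes a smaller fixed point, so $s_\infty=\bar s$ and $t_\infty=\bar t$. At these times $\Phi$ and $\Psi$ are translates of $\log(1+e^x)$. Thus $V$ is Hoyle's expression for the variance, and $\Lambda$ is the quantity that his stability criterion requires to be less than one.

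His quantity, computed with the logistic function, exceeds one at strong coupling. Computed with $\Phi$ and $\Psi$ it never does, and the marginal value $\Lambda=1$ changes only the rate of convergence.

\section{Discussion and Conclusions}

For Gaussian lattice-gas RBMs with non-degenerate fields and a single equilibrium phase, the instability of the Bethe iteration is not a barrier to estimating the sample-to-sample variation of $\log Z$. That variation is carried by trees, and their coefficients are fixed by one function for each layer. Replica symmetry breaking affects the estimator only through those two functions. The trees of radius at most $k$ account for exactly the part of the variance that $k$ rounds of matrix-vector products can explain.

Eq.(\ref{eq:tail}) alone shows that $\log Z$ is close, on the scale $\sqrt N$, to some polynomial of bounded degree. It does not determine the coefficients or show how to evaluate the polynomial in linear time. The factorization in Lemma \ref{lem:prune} is what makes both possible, and it requires no concentration of the overlap between replicas.

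The results have several limitations. They give $\log Z-\E\log Z$, and hence differences of $\log Z$ between machines of one ensemble. An absolute estimate of equal accuracy also needs the single number $\E\log Z$ to within $o(\sqrt N)$, and we have not shown that $N\max\varphi$ is that accurate. An error $o(\sqrt N)$ in $\log Z$ is much weaker than a multiplicative approximation of $Z$. We have not treated deterministic fields, infinitely many coexisting phases, or the correlated couplings produced by training. Finally, we expect $\Lambda=1$ wherever replica symmetry is broken continuously at the smallest overlap, but we have not determined where in parameter space this case occurs.

\appendix

\section{The joint law of a field and its node}\label{app:one}

We prove Lemma \ref{lem:one} for the visible layer. The hidden layer follows by exchanging the two. Write $z_i=(w_i+w_i')/\sqrt2$ with independent standard Gaussians $w_i,w_i'$, and put $\tau=\sigma_v^2/2$. Let $f$ be bounded and Lipschitz. Let $Z_\epsilon$ be the partition function of a slice after adding $\epsilon\sum_if(w_i)n_i$ to $-H$.

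We claim that, along any sequence of slices with occupancies tending to $(l,p)$,
\begin{equation}
\limsup_{N\to\infty}\frac1N\E\log Z_\epsilon\le\varphi(l,p)+\E\,\Phi\big(\tau,\lambda_v+\sqrt\tau\,w_1+\epsilon f(w_1)\big)-\Phi(0,\lambda_v)\;.\label{eq:pert}
\end{equation}
Round $\sqrt\tau\,w_i+\epsilon f(w_i)$ to one of finitely many values $\theta_b$, taken with probabilities $\pi_b>0$, so that the mean absolute rounding error is at most $\delta$. This changes $N^{-1}\E\log Z_\epsilon$ by at most $\delta$. Condition on $w$ and group the visible sites by their rounded value. The group proportions tend almost surely to $\pi_b$, and the remaining Gaussian field has variance $\tau$.

There are polynomially many choices of the group occupancies $\rho_b$. By concentration, it suffices to bound the expected log partition function along each convergent sequence of choices. Apply the Hopf formula, and take $r=r^\star$ in Eq.(\ref{eq:onesided}). Write $\gamma=\sigma_v^2+\alpha\beta^2r^\star$, so that $\tau+\alpha\beta^2r^\star=\gamma-\tau$. Comparison with Eq.(\ref{eq:phi}) gives the upper bound
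\begin{equation}
\varphi(l,p)-S(\gamma,l)-\frac{\tau l}2+\sum_b\pi_b\big[S(\gamma-\tau,\rho_b)+\theta_b\rho_b\big]\;,\qquad\text{where }\sum_b\pi_b\rho_b=l\;.\label{eq:groups}
\end{equation}
Eq.(\ref{eq:pde}) implies $\Phi_{\gamma-\tau}(0,x-\tau/2)=\Phi(\tau,x)$. Choosing $\lambda=\lambda_v+\theta_b-\tau/2$ in the definition of $S$ therefore gives
\[
S(\gamma-\tau,\rho_b)+\theta_b\rho_b\le\Phi(\tau,\lambda_v+\theta_b)-(\lambda_v-\tau/2)\rho_b\;.
\]
Since $S(\gamma,l)=\Phi(0,\lambda_v)-\lambda_vl$, the expression in Eq.(\ref{eq:groups}) is at most
\[
\varphi(l,p)+\sum_b\pi_b\Phi(\tau,\lambda_v+\theta_b)-\Phi(0,\lambda_v)\;.
\]
Averaging over $w$ by bounded convergence and letting $\delta\to0$ proves Eq.(\ref{eq:pert}).

By the heat equation, the right-hand side of Eq.(\ref{eq:pert}) is at most $\varphi(l,p)+\epsilon R+C\epsilon^2$, where
\[
R=\E\big[f(w_1)\Phi'(\tau,\lambda_v+\sqrt\tau\,w_1)\big]=\E\big[f(w_1)\Phi'(\sigma_v^2,\lambda_v+\sigma_vz_1)\big]\;.
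\]
On the other hand $N^{-1}\E\log Z_0\to\varphi(l,p)$. Fix $\epsilon\ne0$. Since the sequence of slices was arbitrary, Gaussian concentration provides a neighbourhood of $(l,p)$ such that, with high probability, every slice in it satisfies
\[
Z_\epsilon/Z_0\le\exp\big(N\epsilon R+N(C+1)\epsilon^2\big)\;.
\]
These slices carry Gibbs weight tending to one. Markov's inequality on each slice, with small $\epsilon$ of either sign, shows that $N^{-1}\sum_if(w_i)n_i\to R$ in probability. As $f$ is bounded, the convergence also holds in $L^2$.

Finally, put $g(z_1)=\E[f(w_1)\mid z_1]$. Given $z$ and $n$, the variables $f(w_i)$ are independent with means $g(z_i)$. Replacing $f(w_i)$ by $g(z_i)$ therefore changes the average by $O(N^{-1/2})$ in $L^2$, which proves the lemma for this $g$. Such functions $g$ are dense in the Gaussian $L^2$ space, because $f\mapsto g$ is a bounded operator that multiplies $\He_d$ by $2^{-d/2}$. The bound $\|N^{-1}\sum_ig(z_i)n_i\|\le\|g(z_1)\|$ extends the result to every $g$. \qed

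\section{Conditional expectations of tree polynomials}\label{app:forest}

We prove Lemma \ref{lem:far} by an induction over a larger class of polynomials. A \emph{marked forest} $\Gamma$ is a decorated bipartite forest with some vertices marked, in which every unmarked vertex has an edge. It is \emph{rooted} if each component has exactly one marked vertex, its root.

Let $\Gamma$ have $U$ unmarked vertices. For an injective labelling $I$ of its marked vertices, put
\[
X_I^\Gamma=N^{-U/2}\sum_\phi H_{\phi(\Gamma)}\;,
\]
where $\phi$ runs over the injective labellings that extend $I$. We set $X^\Gamma_I=0$ if $I$ is not injective. By orthogonality $\|X_I^\Gamma\|\le C$. By hypercontractivity all moments are then bounded uniformly in $N$, and so
\begin{equation}
\E\max_I(X_I^\Gamma)^2\le C\sqrt N\;.\label{eq:max}
\end{equation}

\begin{lemma}\label{lem:prod}
For rooted forests $\Gamma_1,\Gamma_2$ and disjoint root labellings $I_1,I_2$,
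\[
\big\|X^{\Gamma_1}_{I_1}X^{\Gamma_2}_{I_2}-X^{\Gamma_1\sqcup\Gamma_2}_{I_1,I_2}\big\|^2\le C/N\;.
\]
\end{lemma}

\begin{proof}
Let $U$ be the total number of unmarked vertices. The difference is a sum over pairs of labellings $(\phi_1,\phi_2)$ that share a site. Its second moment is $N^{-U}$ times a sum of bounded terms, indexed by two such pairs. A term vanishes unless every edge that occurs is used at least twice.

Call a site \emph{free} if it lies outside $I_1\cup I_2$. In a non-zero term, every free site that occurs is used at least twice. There are thus at most $U$ of them. Equality requires that every unmarked vertex has a free site, and that each of these sites is used exactly twice.

Suppose that equality holds. A site shared by $\phi_1$ and $\phi_2$ is then free, and is used by neither of the other two labellings. The edge to its parent in $\phi_1$ must be repeated, so it also belongs to $\phi_2$. The parent's site is therefore shared too. Continuing, we reach a shared site in $I_1$, which is a contradiction. Hence at most $U-1$ free sites occur, and there are $O(N^{U-1})$ non-zero terms.
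\end{proof}

Define
\[
\kappa_j(\Gamma)=\operatorname{avg}_I\big\|\E[X_I^\Gamma\mid\mathcal G_j]\big\|^2\;,
\]
where the average is over injective $I$. If $\Gamma$ has an edge, then $\kappa_0(\Gamma)=0$. Call a quantity \emph{negligible} if it is $O(N^{-c})$ for some $c>0$. Square roots, and products with $\ell_N$, preserve this property. The bounds below are uniform over the query vectors.

Orthonormalize the queries of round $j$ against each other and against all earlier queries in the same layer. Adding queries only increases the information, so we may assume that there are exactly $\ell_N$ in each layer. They are $\mathcal G_{j-1}$-measurable unit vectors.

Given $\mathcal G_{j-1}$, the unexplored block of $G$ is standard Gaussian, and round $j$ reveals an orthogonal projection $\Pi$ of it. For any matrix $R$, the squared Frobenius norm of $\Pi R$ is at most $\sum_e|R[e]|^2$. Here $e$ runs over the queries of the round, and $R[e]$ means $Re$ or $R^\top e$ according to the layer of $e$. The Gaussian Poincar\'e inequality in the revealed variables gives
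\begin{equation}
\kappa_j(\Gamma)\le\kappa_{j-1}(\Gamma)+C\sum_e\sum_\varepsilon T(\varepsilon,e)\;,\qquad
T(\varepsilon,e)=\operatorname{avg}_I\E\big|\E\big[R_I^\varepsilon[e]\mid\mathcal G_j\big]\big|^2\;.\label{eq:rec}
\end{equation}
In this formula $\varepsilon$ runs over the edges of $\Gamma$, and $R_I^\varepsilon$ is the part of $\nabla_GX_I^\Gamma$ obtained by differentiating the variable on $\varepsilon$.

Let $\Gamma\setminus\varepsilon$ be obtained by deleting $\varepsilon$ and marking both its endpoints. If $b\in\{0,1,2\}$ of those endpoints were unmarked, then $R_I^\varepsilon$ has at most $CN^b$ non-zero entries. They are the numbers $N^{-b/2}X_{I'}^{\Gamma\setminus\varepsilon}$, where $I'$ extends $I$ to the new marks. Call the endpoint of $\varepsilon$ in the layer of $e$ the \emph{queried endpoint}. We have three bounds.

\medskip
\noindent(i) In all cases $T(\varepsilon,e)\le C\kappa_j(\Gamma\setminus\varepsilon)$. This follows by bounding the operator norm by the Frobenius norm.

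\medskip
\noindent(ii) If the queried endpoint $w$ is marked in $\Gamma$, then $T(\varepsilon,e)$ is negligible. Indeed,
\[
|R_I^\varepsilon[e]|^2\le Ce_{I(w)}^2\max_{I'}\big(X_{I'}^{\Gamma\setminus\varepsilon}\big)^2\;.
\]
The average of $e_{I(w)}^2$ over $I$ is at most $C/N$, and Eq.(\ref{eq:max}) applies.

\medskip
\noindent(iii) Suppose that the queried endpoint is unmarked and that $\Gamma\setminus\varepsilon$ is rooted. Write $\Gamma\setminus\varepsilon=\Gamma'\sqcup\tau$, where $\tau$ is the component rooted at the queried endpoint. If $\kappa_{j-1}(\tau\sqcup\tau)$ is negligible, then so is $T(\varepsilon,e)$.

To prove (iii), put $Y=N^{-1/2}\sum_ae_aX_a^\tau$, where $a$ runs over the layer of $e$. All moments of $Y$ are bounded, since $Y^2\le N^{-1}\sum_a(X_a^\tau)^2$. Jensen's inequality, Lemma \ref{lem:prod} and the Cauchy--Schwarz inequality give
\[
T(\varepsilon,e)\le C\operatorname{avg}_{I'}\Big\|N^{-1/2}\sum_ae_aX^{\Gamma'\sqcup\tau}_{I',a}\Big\|^2
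\le C\operatorname{avg}_{I'}\big\|X_{I'}^{\Gamma'}Y\big\|^2+\frac CN\le C\|Y\|+\frac CN\;.
\]
The boundedly many labels $a$ that occur in $I'$ contribute only to the term $C/N$. By Lemma \ref{lem:prod} again, the matrices $(X^\tau_aX^\tau_{a'})$ and $(X^{\tau\sqcup\tau}_{a,a'})$ differ by a matrix of mean squared Frobenius norm $O(N)$. Since $e$ is $\mathcal G_{j-1}$-measurable,
\[
\|Y\|^2=\frac1N\,\E\sum_{a,a'}e_ae_{a'}\,\E\big[X^{\tau\sqcup\tau}_{a,a'}\mid\mathcal G_{j-1}\big]+O(N^{-1/2})
\le C\kappa_{j-1}(\tau\sqcup\tau)^{1/2}+O(N^{-1/2})\;.
\]
This proves (iii).

\medskip
We now show that $\kappa_j(\Gamma)$ is negligible in three successive cases. Each is proved from Eq.(\ref{eq:rec}) by induction on $j$ and, for fixed $j$, on the number of edges. In each case $\Gamma$ has an edge, which settles $j=0$, and $\kappa_{j-1}(\Gamma)$ is negligible by induction. By (ii), we need only consider terms whose queried endpoint is unmarked.

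\medskip
\noindent\emph{Case 1: two marked vertices lie in the same component.} We check that $\Gamma\setminus\varepsilon$ has the same property. If $\varepsilon$ is not on the path between the two vertices, that path survives. If it is on the path, its unmarked endpoint is an interior vertex, which becomes marked and stays connected to one end. Bound (i) and induction on the number of edges apply.

\medskip
\noindent\emph{Case 2: $\Gamma$ is rooted and has a component of height greater than $j$.} If both endpoints of $\varepsilon$ are unmarked, the one nearer the root stays connected to the root, so (i) and Case 1 apply. Otherwise $\varepsilon$ joins a root to a child, and that child is the queried endpoint. Let $\tau$ be its subtree. If $\tau$ has height at least $j$, then (iii) applies, by Case 2 at $j-1$. If not, $\Gamma\setminus\varepsilon$ is rooted and still has a component of height greater than $j$. Then (i) and induction on the number of edges apply.

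\medskip
\noindent\emph{Case 3: $\Gamma$ is an unmarked tree of radius greater than $j$.} Deleting $\varepsilon$ leaves a tree $\tau$ rooted at the queried endpoint and a tree $\tau'$ rooted at the other endpoint. That other endpoint has eccentricity greater than $j$ in $\Gamma$. Hence either $\tau'$ has height greater than $j$, or $\tau$ has height at least $j$. In the first case use (i) and Case 2. In the second use (iii) and Case 2 at $j-1$.

\medskip
Case 3 with $j=k$ is Lemma \ref{lem:far}. \qed

\end{document}
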